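\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}
\title{Heterogeneous Treatment Effects with Partially Learned Instruments:\\ A Phase Transition in Estimation, Inference and Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a treatment effect that is a $\gamma$-H\"older function of $q$ covariates, using a machine learning instrument that may capture only a vanishing share of the first stage. We assume bounded conditional second moments and a known bound on the product error of the covariate adjustment. The instrument has to be relevant on average over cubes large enough to detect this, but the first stage need not be smooth or consistently estimated. We determine the pointwise minimax rate and the optimal length of confidence intervals that are valid for every first stage. Both are sharp up to constants for $\gamma\ne q/4$ and up to logarithms for $\gamma=q/4$. For $\gamma>q/4$, the part of the first stage that was not learned costs nothing in rate, and one estimator adapts to smoothness and to the first stage up to logarithms. For $\gamma<q/4$, consistent estimation can be impossible although the first-stage $F$-statistic diverges polynomially. Robust intervals can then be polynomially longer than the estimation error, even if the instrument was learned perfectly. Moreover, one can still adapt to smoothness or to the first stage up to logarithms, but in general not to both.
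\end{abstract}

\section{Introduction}
When a treatment is endogenous, machine learning can be used to combine instruments and covariates into a single prediction of the treatment. Consider the use of college proximity as an instrument for schooling \cite{Card}. The response to proximity may depend on family background and region in a complicated way, and a learner will usually recover only part of this dependence. If the return to schooling is the same for everybody, the missing part only costs precision. If returns differ, it also determines how individuals are weighted, and some weights may be negative. This raises a basic question: if a learned instrument is strong on held-out data, is that enough to estimate a heterogeneous effect?

\subsection{Our Contribution}
We consider the model of Scheidegger, Guo and B\"uhlmann \cite{SGB},
\begin{equation}\label{eq_Model}
Y_i=\beta(V_i)D_i+g(X_i)+\epsilon_i,\qquad \E[\epsilon_i|Z_i,X_i]=0,\qquad i=1,\ldots,N,
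\end{equation}
where $V_i\in[0,1]^q$ is a function of $X_i$, and the target is $\beta(v)$ at a fixed point $v$. Their theory covers $q=1$. It requires the error of the first-stage learner to be polynomially smaller than the strength of the instrument. They leave open minimax optimality, multivariate $V_i$, and adaptation of the bandwidth to smoothness or instrument strength.

We address these questions without assuming that the first-stage learner is consistent. Let $\beta$ be $\gamma$-H\"older, and let $w(u)$ be the covariance between the learned instrument and the treatment at $V_i=u$, weighted by the density of $V_i$. Suppose that local averages of $w$ are at least $\kappa$, and that $|w|\le R$. Then $F=N\kappa^2$ plays the role of a held-out first-stage $F$-statistic. The ratio $R/\kappa$ can be large if most of the first stage was not learned. Let $\rho$ be a known bound on the product error of the covariate adjustment, and put
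\begin{equation}\label{eq_Theta}
\Theta(R)=\frac R\kappa\,(NR^2)^{-2\gamma/q}=\Big(\frac R\kappa\Big)^{1-4\gamma/q}F^{-2\gamma/q}.
\end{equation}
Under Assumptions \ref{ass_Model} and \ref{ass_Rel} below, we prove three results. At $\gamma=q/4$, the first two hold up to logarithms.
\begin{enumerate}
\item The minimax rate for $\beta(v)$ is
\begin{equation}\label{eq_Rate}
r(\gamma,\kappa,R)=\min\Big\{1,\ F^{-\frac{\gamma}{2\gamma+q}}+\Theta(R)^{\frac{q}{2\gamma+2q}}+\frac\rho\kappa\Big\}.
\end{equation}
The first term is the regression rate with $F$ observations, and the last is the usual product bias. The middle term is the cost of negative weights. It is dominated by the first if $\gamma\ge q/4$. If $\gamma<q/4$ and $R\asymp1$, consistency requires $F\gg N^{1-4\gamma/q}$.
\item The optimal length of intervals that are valid for every first stage has order $\min\{1,r(\gamma,\kappa,R)+\Theta(1)^{1/2}\}$. Robustness is therefore free in rate for $\gamma>q/4$. For $\gamma<q/4$ it can have a polynomial price, even at a constant first stage.
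\item Up to logarithms, one can adapt to $(\kappa,R)$ when $\gamma$ is known, to $(\gamma,\kappa)$ when $R$ is known, and to all three when $\gamma\ge q/4$. Below $q/4$, there are pairs of classes over which every estimator loses a power of $N$. This applies in particular to every form of cross-validation.
\end{enumerate}
The upper bounds hold for arbitrary learners. The lower bounds are worst-case over the output of the learners. Apart from the term $\rho/\kappa$, they hold already in a randomized experiment with binary instrument, treatment and outcome.

\subsection{Learned and Weak Instruments}
For a constant effect, a learned instrument need not be consistent to be valid \cite{CCL}. Mikusheva and Sun \cite{MS} found the strength needed to exploit many linear instruments with unknown coefficients, also for a constant effect. In our problem a usable instrument is given, and the difficulty is that the remainder of the first stage biases it. Negative weights from a first stage whose sign depends on covariates were studied at the population level by S{\l}oczy\'nski \cite{Slo}; see \cite{Yu} for the interpretation of estimands with learned instruments. We ask when the data can remove the resulting bias. The term $\rho/\kappa$ and its lower bound follow known ideas from double machine learning \cite{DML} and structure-agnostic estimation \cite{BKW}.

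\subsection{Heterogeneous Treatment Effects}
Estimation and model selection with instruments are studied in \cite{Syr,LS} under rate conditions on the first stage. Minimax rates without endogeneity are given in \cite{KBRW,HL,LN}. There, the elbow is governed by the smoothness of the nuisance functions. Ours is governed by the smoothness of the effect, and it remains when the covariate adjustment is exact. The exponent $q/4$ is familiar from quadratic functionals \cite{BR}. Its closest relative here is the separation rate $N^{-1/2}+N^{-2\gamma/q}$ for testing in norms dual to smoothness classes \cite{DoBa,TY}. To our knowledge, the middle term of \eqref{eq_Rate}, the price of robustness and the failure of adaptation are new.

We use several known tools. Our statistics are split-sample IV moments \cite{AK}, or cross U-statistics \cite{KR}. They are inverted as in the Anderson--Rubin method \cite{AR}, with an allowance for bias as in \cite{NR}. Adaptation by intersecting intervals goes back to \cite{Lep,GN}. The lower bounds use mixtures of random signs \cite{IS,RTLV} and the argument of \cite{Low} for interval length.

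\subsection{Outline}
Section \ref{sec_Hom} introduces the residuals and recalls the homogeneous case. Section \ref{sec_Het} contains the method and the results. Section \ref{sec_Ex} gives examples, and Section \ref{sec_Disc} discusses limitations. All proofs are in the appendix.

\subsection{Notation}
With $k=\lceil\gamma\rceil-1$, the norm $\|b\|_\gamma$ is the maximum of the supremum norms of the derivatives of $b$ of orders $0,\ldots,k$ and of the $(\gamma-k)$-H\"older constants of those of order $k$. Dyadic cubes are the cubes obtained from $[0,1]^q$ by repeatedly halving all sides. We fix $\alpha\in(0,1/4)$ and a range $0<\gamma_{\min}\le\gamma\le\gamma_{\max}$. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may depend on $q,\alpha,\gamma,\gamma_{\min},\gamma_{\max}$ and the constant $\Gamma$ below. They never depend on $N,\kappa,R,\rho$ or $v$. For simplicity, $N$ is even.

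\section{Homogeneous Treatment Effect}\label{sec_Hom}
Let $\hat\zeta(Z_i,X_i)$ be any learned instrument, for example a standardized estimate of $f(Z_i,X_i)=\E[D_i|Z_i,X_i]$. Let $\hat\mu$, $\hat\phi$ and $\hat l$ be estimates of
$$\mu(X_i)=\E[\hat\zeta(Z_i,X_i)|X_i],\qquad \phi(X_i)=\E[D_i|X_i],\qquad l(X_i)=\E[Y_i|X_i].$$
All four functions are trained on separate data and are treated as fixed. Define the products of residuals
$$A_i=(D_i-\hat\phi(X_i))(\hat\zeta(Z_i,X_i)-\hat\mu(X_i)),\qquad B_i=(Y_i-\hat l(X_i))(\hat\zeta(Z_i,X_i)-\hat\mu(X_i)).$$
By \eqref{eq_Model},
\begin{equation}\label{eq_Product}
\E[B_i-\beta(V_i)A_i|X_i]=(\mu-\hat\mu)(X_i)\,\big\{(l-\hat l)(X_i)-\beta(V_i)(\phi-\hat\phi)(X_i)\big\}.
\end{equation}
Suppose that $\beta$ is a bounded constant, second moments are bounded, $\E[A_i]\ge\kappa$, and the mean of \eqref{eq_Product} is at most $\rho$ in absolute value. If $F\to\infty$, Chebyshev's inequality gives
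$$\frac{\sum_iB_i}{\sum_iA_i}-\beta=O_P\big(F^{-1/2}+\rho/\kappa\big).$$
The distance between $\hat\zeta$ and $f$ plays no further role. We now ask whether this carries over to heterogeneous effects.

\section{Heterogeneous Treatment Effect}\label{sec_Het}
Let $p_V$ be the Lebesgue density of $V_i$, and define
$$w(u)=p_V(u)\,\E[A_i|V_i=u],\qquad e(u)=p_V(u)\,\E[B_i-\beta(V_i)A_i|V_i=u].$$
\begin{assumption}\label{ass_Model}
The observations are i.i.d.\ from \eqref{eq_Model}. For known $\Gamma\ge2$ and $\rho\ge0$,
\begin{enumerate}
\item $\|\beta\|_\gamma\le1$,
\item $p_V\le\Gamma$ and $\E[A_i^2+B_i^2|V_i]\le\Gamma$,
\item $\|e\|_\infty\le\rho$.
\end{enumerate}
\end{assumption}
By \eqref{eq_Product}, assertion 3 bounds a product of errors. If the law of $Z_i$ given $X_i$ is known, one can take $\hat\mu=\mu$ and $\rho=0$. Assertion 2 implies $|w|\le\Gamma^2$. Assumption \ref{ass_Model} allows the instrument to be irrelevant. Relevance enters separately.
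\begin{assumption}\label{ass_Rel}
For numbers $N^{-1/2}\le\kappa\le R\le1/4$ and $F=N\kappa^2$,
\begin{enumerate}
\item the average of $w$ is at least $\kappa$ on every dyadic cube of volume at least $1/F$,
\item $\|w\|_\infty\le R$.
\end{enumerate}
\end{assumption}
The cubes in assertion 1 are those with enough observations to detect a covariance of size $\kappa$. On smaller cubes, $w$ may change sign. To interpret $R$, suppose that $\hat\mu=\mu$, that $\E[(\hat\zeta-\mu)^2|V_i]=1$, and that $\kappa(\hat\zeta-\mu)$ is the estimate of $f-\phi$. By the Cauchy--Schwarz inequality, $|w/p_V-\kappa|$ is then at most the conditional root mean squared error of this estimate.

We write $\cP(\gamma)$ for the laws satisfying Assumption \ref{ass_Model}, and $\cP(\gamma,\kappa,R)$ for those satisfying both assumptions.

\begin{remark}\label{rmk_Plug}
Kernel weighting alone can fail at any smoothness. With a box kernel on a dyadic cube $Q$ of volume at least $1/F$, and with $e=0$, the expectations of the numerator and denominator of the estimator in \cite{SGB} have ratio $\int_Q\beta w/\int_Qw$. Let $\varphi$ be smooth and $1$-periodic, with mean zero and mean square one. Let $\lambda$ be the largest dyadic length with $\lambda^q\le1/F$. For $R\ge2\kappa$, take $w=\kappa+cR\varphi(\cdot/\lambda)$ and $\beta=c\lambda^\gamma\varphi(\cdot/\lambda)$. The ratio has order $(R/\kappa)F^{-\gamma/q}$, although $|\beta|\lesssim F^{-\gamma/q}$.
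\end{remark}

\subsection{Estimators}
If an oscillation of $w$ is large enough to cause bias, it may itself serve as an instrument. We therefore estimate $w$ at every resolution and multiply the learned instrument by the estimate.

Fix an integer $m\ge\max\{\gamma_{\max}+1,\,q/4+2\}$. From now on, ``polynomial'' means a polynomial of total degree less than $m$, and $\nu$ is the dimension of this space. For a dyadic cube $Q$ of side $h$, put $n=Nh^q$ and $\langle s,t\rangle_Q=h^{-q}\int_Qst$. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomial on each of the $2^{jq}$ dyadic subcubes of $Q$ of side $2^{-j}h$. Let $K_j$ be its kernel with respect to $\langle\cdot,\cdot\rangle_Q$, extended by zero outside $Q\times Q$. We suppress $Q$ in the notation.

Split the sample into halves $I_1$ and $I_2$. For a function $G_i$ of the $i$th observation, define
\begin{equation}\label{eq_U}
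U_j(G)=\frac4{n^2}\sum_{i\in I_1}\sum_{i'\in I_2}A_i\,K_j(V_i,V_{i'})\,G_{i'}.
\end{equation}
Then $U_j(B)/U_j(A)$ is a split-sample IV estimator on $Q$. Its denominator is unbiased for $w_j^2$, where
$$w_j=\|\Pi_jw\|_Q.$$
Lemma \ref{lem_Bias} in the appendix shows that the effect of negative weights is controlled by $M_j/w_j$, where
\begin{equation}\label{eq_M}
M_j=\sum_{k\ge j}\big(2^{-(k-j)m}+2^{-k\gamma}\big)w_k.
\end{equation}
This explains the threshold. An oscillation at level $k$ matters once $w_k\gtrsim2^{k\gamma}\kappa$. It can be detected once $w_k\gtrsim2^{kq/4}/\sqrt n$. If $\gamma>q/4$, detection comes first at every level.

\subsection{Robust Confidence Sets}\label{sec_CI}
The construction uses large constants $C_0$, $L$ and $C_1$, chosen in this order in Appendix \ref{app_Upper}, with $L$ a power of two. Let $H$ be a set of dyadic bandwidths $h\le1/L$. For $h\in H$, let $W_h$ be a dyadic cube of side $Lh$ that contains $v$. Choose critical values $x_{h,j}$ with
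\begin{equation}\label{eq_Crit}
(\nu+1)L^q\sum_{h\in H}\sum_{j\ge0}x_{h,j}^{-2}\le\alpha,\qquad x_{h,j+1}\le2x_{h,j}.
\end{equation}
Let $\bar R\le\Gamma^2$ be the bound on $|w|$ that one is prepared to assume. The choice $\bar R=\Gamma^2$ adds nothing to Assumption \ref{ass_Model}. For each $h\in H$ and each dyadic cube $Q\subset W_h$ of side $h$, put
$$\tau_j^2=\frac{3C_0^2x_{h,j}^2\,2^{jq/2}}n,\qquad \bar w_j=\min\Big\{\bar R,\ \sqrt{2\max\{U_j(A),0\}+\tau_j^2}\Big\}.$$
Define $\bar M_j$ by \eqref{eq_M} with $\bar w_k$ in place of $w_k$. Call a polynomial $b$ \emph{accepted} if, for all these $h$ and $Q$ and all $j\ge0$,
\begin{equation}\label{eq_Accept}
\big|U_j(B-b(V)A)\big|\le t_j:=C_1\Big\{\Big(h^\gamma\bar M_j+\rho+\frac{x_{h,j}}{\sqrt n}\Big)(\bar M_j+\rho)+\tau_j^2\Big\}.
\end{equation}
The confidence set $\cC(\gamma,\bar R)$ is the closure of $\{b(v):b\text{ accepted}\}\cap[-1,1]$. The constraints are linear in $b$, so this is an interval, possibly empty.

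We use two choices of critical values. The \emph{universal} choice takes all dyadic $h\le1/L$ with $Nh^q\ge1$, and
$$x_{h,j}=C(1+j)(1+\log_2(1/h)).$$
With this choice, all constants can be taken independent of $\gamma\in[\gamma_{\min},\gamma_{\max}]$. The \emph{tuned} choice, given in Appendix \ref{app_Tuned}, uses one bandwidth and depends on target values of $\kappa$ and $R$. Coverage does not require these values to be correct.

\subsection{Theory}
Upper bounds hold for all fitted functions $\hat\zeta,\hat\mu,\hat\phi,\hat l$. In the lower bounds we take $X_i=V_i$, $Z_i\in\{-1,1\}$, $\hat\zeta=Z_i$ and $\hat\mu=\hat\phi=\hat l=0$. A competing procedure may be any function of the data, so it is free to learn a better instrument.

\begin{theorem}\label{thm_Rate}
Let $N^{-1/2}\le\kappa\le R\le1/4$, and let $r=r(\gamma,\kappa,R)$ be as in \eqref{eq_Rate}.
\begin{enumerate}
\item If $\gamma\ne q/4$, let $\hat\beta(v)$ be the midpoint of the tuned interval $\cC(\gamma,R)$, or zero if it is empty. Then $P(|\hat\beta(v)-\beta(v)|\le Cr)\ge1-\alpha$ for all $P\in\cP(\gamma,\kappa,R)$.
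\item For every $\gamma$ and every estimator $T$, some $P\in\cP(\gamma,\kappa,R)$ has $P(|T-\beta(v)|\ge cr)\ge0.4$.
\end{enumerate}
\end{theorem}

\subsubsection{Robust Confidence Sets}
Call an interval \emph{robust} if it contains $\beta(v)$ with probability at least $1-\alpha$ under every law in $\cP(\gamma)$.
\begin{theorem}\label{thm_CI}
Let $N^{-1/2}\le\kappa\le R\le1/4$ and $\ell=\min\{1,\,r(\gamma,\kappa,R)+\Theta(1)^{1/2}\}$.
\begin{enumerate}
\item The interval $\cC(\gamma,\Gamma^2)$ is robust at every sample size. Under every $P\in\cP(\gamma,\kappa,R)$, with probability at least $1-\alpha$, its length is at most $C\ell$ for the tuned choice if $\gamma\ne q/4$, and at most $C(\log N)^C\ell$ for the universal choice.
\item Every robust interval has length at least $c\ell$ with probability at least $0.4$ under some $P\in\cP(\gamma,\kappa,R)$.
\item There is a law with $\beta\equiv0$ and first stage $f=\kappa\hat\zeta$, so that $w\equiv\kappa$, under which every robust interval has length at least $c\min\{1,\Theta(1)^{1/2}\}$ with probability at least $0.4$.
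\end{enumerate}
\end{theorem}
In assertion 3, the learner has found the optimal instrument exactly. The interval is long because the data cannot confirm this.

\subsubsection{Adaptation}
Say that an estimator \emph{adapts} over a family of classes $\cP(\gamma,\kappa,R)$ if, under every law in each class, its error is at most $C(\log N)^Cr(\gamma,\kappa,R)$ with probability at least $1-\alpha$.
\begin{theorem}\label{thm_Adapt}
Let $\gamma$ range over $[\gamma_{\min},\gamma_{\max}]$, and let $N^{-1/2}\le\kappa\le R\le1/4$. For each of the following families there is an estimator that adapts:
\begin{enumerate}
\item all classes with a given $\gamma$,
\item all classes with a given $R$,
\item all classes with $\gamma\ge q/4$.
\end{enumerate}
\end{theorem}
The first two assertions cannot be combined below the threshold.
\begin{theorem}\label{thm_NoAdapt}
Let $\rho=0$, $\gamma_2<q/4$ and $1/\gamma_1>1/\gamma_2+2/q$. Put $\kappa=N^{-2\gamma_2/q+\varepsilon}$, with $\varepsilon>0$ fixed and sufficiently small. There is $\varepsilon'>0$ such that, for large $N$ and every estimator $T$, some $P\in\cP(\gamma_1,\kappa,\kappa)\cup\cP(\gamma_2,\kappa,1/4)$ satisfies
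$$P\Big(|T-\beta(v)|\ge N^{\varepsilon'}\max\{r(\gamma_1,\kappa,\kappa),\,r(\gamma_2,\kappa,1/4)\}\Big)\ge0.4.$$
\end{theorem}
\begin{remark}
In regression, a smaller bandwidth lowers the bias and raises the variance, and the variance can be estimated. Here a smaller bandwidth also permits a larger bias from undetected negative weights. A narrow and significant peak in an estimated curve may thus be a true peak of a rough effect, or an artifact of a smooth effect and a poorly learned first stage. The proof of Theorem \ref{thm_NoAdapt} shows that the two explanations can be indistinguishable.
\end{remark}

\section{Examples}\label{sec_Ex}
Table \ref{tab} evaluates the rates for $\rho=0$. The first row has the dimension and smoothness considered in \cite{SGB}. The ratio in Remark \ref{rmk_Plug} diverges there when $R\asymp1$, but the regression rate $F^{-2/5}$ is still attainable. The other rows concern a Lipschitz effect with ten modifiers. In the last row, $F=N^{3/5}$, and yet no robust interval shrinks, even at a perfectly learned first stage.
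\begin{table}[h]
\centering
\begin{tabular}{ccll|ccc}
$\gamma$&$q$&$\kappa$&$F$&error, $R=\kappa$&robust length, $R=\kappa$&error, $R=1/4$\\\hline
2&1&$N^{-9/20}$&$N^{1/10}$&$N^{-1/25}$&$N^{-1/25}$&$N^{-1/25}$\\
1&10&$N^{-1/10}$&$N^{4/5}$&$N^{-1/15}$&$N^{-1/20}$&$N^{-1/22}$\\
1&10&$N^{-1/5}$&$N^{3/5}$&$N^{-1/20}$&$1$&$1$
\end{tabular}
\caption{Optimal rates from Theorems \ref{thm_Rate} and \ref{thm_CI}.}\label{tab}
\end{table}

\section{Discussion}\label{sec_Disc}
Whether held-out strength is enough for a heterogeneous effect depends on the ratio of smoothness to dimension. For twice differentiable effects and accurate covariate adjustment, it is enough with up to seven effect modifiers, and with eight up to logarithms. From nine modifiers on, the part of the first stage that was not learned can change the rate. It then also limits robust inference and bandwidth selection.

Our results have limitations. The constants come from Chebyshev's inequality and are conservative, so practical use would need a sharper calibration. We have not determined the logarithmic factors at $\gamma=q/4$ or in the adaptive bounds. The H\"older radius and the bounds $\Gamma$ and $\rho$ are taken as known. Finally, the lower bounds involving $\Theta$ use sign changes of $w$. They do not apply if subject knowledge guarantees that the learned instrument moves the treatment in the same direction at every value of $V_i$.

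\appendix
\section{Proofs of the Upper Bounds}\label{app_Upper}
All upper bounds follow from one statement. Put
$$\delta=F^{-\gamma/(2\gamma+q)}+\Theta(R)^{q/(2\gamma+2q)}+\Theta(\bar R)^{1/2}.$$
\begin{proposition}\label{pro_Main}
Let $P\in\cP(\gamma)$ and $|w|\le\bar R$. On an event $\mathcal E$ of probability at least $1-\alpha$, we have $\beta(v)\in\cC(\gamma,\bar R)$. Suppose also that $P\in\cP(\gamma,\kappa,R)$ with $R\le\bar R$. Then on $\mathcal E$, the length of $\cC(\gamma,\bar R)$ is at most $C(\delta+\rho/\kappa)$ for the tuned choice if $\gamma\ne q/4$, and at most $C((\log N)^C\delta+\rho/\kappa)$ for the universal choice.
\end{proposition}

\subsection{Deduction of the Theorems}
The length never exceeds $2$, and $\Theta^{1/2}\le\Theta^{q/(2\gamma+2q)}$ when $\Theta\le1$. Taking $\bar R=R$ therefore gives assertion 1 of Theorem \ref{thm_Rate}. Taking $\bar R=\Gamma^2$ gives assertion 1 of Theorem \ref{thm_CI}, since $\Theta(\Gamma^2)\asymp\Theta(1)$.

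For Theorem \ref{thm_Adapt}, use the universal choice. The tolerance $t_j$ is nondecreasing in $\bar R$ and nonincreasing in $\gamma$. Hence each of the families
$$\{\cC(\gamma,\bar R)\}_{\bar R},\qquad\{\cC(\gamma,R)\}_{\gamma},\qquad\{\cC(\gamma,\Gamma^2)\}_{\gamma\ge q/4}$$
consists of nested compact intervals. The nonempty members of such a family have a common point. Use the smallest one as the estimator, or zero if all members are empty. On $\mathcal E$, the member with the true parameter contains both $\beta(v)$ and the estimator, so its length bounds the error. This proves assertions 1 and 2. For assertion 3, note that \eqref{eq_Theta} gives $\Theta(\Gamma^2)^{1/2}\le F^{-\gamma/q}\le F^{-\gamma/(2\gamma+q)}$ when $\gamma\ge q/4$. \qed

\subsection{Proof of Proposition \ref{pro_Main}}
\subsubsection{Coverage}
Let $T_v$ be the Taylor polynomial of $\beta$ at $v$ of degree $\lceil\gamma\rceil-1$, and let $G^0=B-T_v(V)A$. For a cube $Q\subset W_h$ of side $h$ with lower corner $u_Q$, let $\xi$ range over the $\nu$ monomials in $(u-u_Q)/h$. Let $\mathcal E$ be the event that, for all $h,Q,j$, each of the statistics $U_j(G^0)$ and $U_j(\xi(V)A)$ is within $x_{h,j}$ standard deviations of its mean. By Chebyshev's inequality and \eqref{eq_Crit}, $P(\mathcal E)\ge1-\alpha$. We work on $\mathcal E$ and write $x_j=x_{h,j}\ge1$.

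By Lemma \ref{lem_Var}, we can choose $C_0\ge1$ such that the standard deviation of $U_j(A)$ is at most $C_0(w_j/\sqrt n+2^{jq/2}/n)$. Since $C_0x_jw_j/\sqrt n\le w_j^2/2+C_0^2x_j^2/(2n)$,
\begin{equation}\label{eq_Norms}
|U_j(A)-w_j^2|\le\frac{w_j^2+\tau_j^2}2,\qquad\text{and hence}\qquad w_j\le\bar w_j\le2w_j+2\min\{\bar R,\tau_j\}.
\end{equation}
In particular, $w_j\le M_j\le\bar M_j$.

After rescaling $Q$ to the unit cube, $\beta-T_v$ has H\"older norm at most $C(Lh)^\gamma$. Moreover, $p_V\E[G^0|V=\cdot]=(\beta-T_v)w+e$. By Lemma \ref{lem_Bias}, the projection of this function has norm at most $C(Lh)^\gamma M_j+\rho$. Lemma \ref{lem_Var} and $Lh\le1$ give
$$|U_j(G^0)|\le w_j\big(C(Lh)^\gamma M_j+\rho\big)+Cx_j\Big(\frac{M_j+\rho}{\sqrt n}+\frac{2^{jq/2}}n\Big).$$
This is at most $t_j$ if $C_1$ is a large multiple of $L^m$. Thus $T_v$ is accepted, and $\beta(v)\in\cC(\gamma,\bar R)$.

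The same lemmas, applied to the monomials, give
\begin{equation}\label{eq_Mono}
|U_j(\xi(V)A)|\le C\big(w_jM_j+x_jM_j/\sqrt n+\tau_j^2\big),
\end{equation}
with $C$ independent of $L$.

\subsubsection{Length}
We may assume $\rho\le\kappa$, since otherwise the bounds are trivial. Call a sequence $(\omega_j)_{j\ge0}$ a \emph{profile} with constant $C_\omega$ if
$$\omega_0=1,\quad\omega_j\ge1,\quad\omega_j\to\infty,\quad\omega_{j+1}\le2^{m-1/2}\omega_j,\quad\sum_j2^{-j\gamma}\omega_j\le C_\omega.$$
\begin{lemma}\label{lem_Length}
Let $(\omega_j)$ be a profile, and let $L$ be large enough in terms of $q,m,\Gamma,C_\omega$. Suppose that some $h\in H$ satisfies $h^\gamma\le1/2$ and
\begin{align}
\frac{x_j}{\sqrt n\,\kappa\omega_j}+\frac{\tau_j^2}{(\kappa\omega_j)^2}&\le h^\gamma\quad\text{whenever }\kappa\omega_j\le R,\label{eq_Cond1}\\
\sum_{k\ge0}2^{-k\gamma}\min\{\bar R,\tau_k\}&\le\kappa.\label{eq_Cond2}
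\end{align}
Then on $\mathcal E$ the length of $\cC(\gamma,\bar R)$ is at most $C(h^\gamma+\rho/\kappa)$.
\end{lemma}
\begin{proof}
Fix $Q\subset W_h$ of side $h$. Condition \eqref{eq_Cond1} at $j=0$ gives $h^q\ge1/F$. Hence $w_0\ge\kappa$ by Assumption \ref{ass_Rel}. Let $j$ maximize $w_k/\omega_k$ over $k\ge0$. The maximum exists because $w_k\le R$ and $\omega_k\to\infty$. Then $\kappa\omega_j\le w_j\le R$, so \eqref{eq_Cond1} gives
\begin{equation}\label{eq_Small}
x_j/\sqrt n\le h^\gamma w_j,\qquad\tau_j^2\le h^\gamma w_j^2.
\end{equation}
Since $w_k\le w_j\omega_k/\omega_j$, the properties of a profile give $M_j\le(4+C_\omega)w_j$. Next, $\tau_{k+1}\le2^{q/4+1}\tau_k\le2^{m-1}\tau_k$. Therefore \eqref{eq_Norms}, \eqref{eq_Cond2} and \eqref{eq_Small} give
$$\bar M_j\le2M_j+4\tau_j+2\kappa\le Cw_j.$$
Inserting these bounds into \eqref{eq_Accept}, \eqref{eq_Norms} and \eqref{eq_Mono}, we obtain
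\begin{equation}\label{eq_Three}
t_j\le C(h^\gamma+\rho/\kappa)w_j^2,\qquad U_j(A)\ge w_j^2/4,\qquad|U_j(\xi(V)A)|\le C'w_j^2.
\end{equation}
Here and in the rest of this proof, $C'$ denotes constants depending only on $q,m,\Gamma,C_\omega$.

Let $\Delta$ be the difference of two accepted polynomials, and put $S=\sup_{W_h}|\Delta|$. By equivalence of norms on polynomials, applied on $W_h$, we have $\Delta=\Delta(u_Q)+\sum_{\xi\ne1}\Delta_\xi\xi$ with $|\Delta_\xi|\le C'S/L$. Since $|U_j(\Delta(V)A)|\le2t_j$, linearity and \eqref{eq_Three} give
$$\sup_Q|\Delta|\le|\Delta(u_Q)|+C'S/L\le C(h^\gamma+\rho/\kappa)+C'S/L.$$
Take the maximum over $Q$. For $L\ge2C'$ this yields $|\Delta(v)|\le S\le2C(h^\gamma+\rho/\kappa)$.
\end{proof}

It remains to verify \eqref{eq_Cond1} and \eqref{eq_Cond2}. For $\Lambda\ge1$, let $h$ be the smallest power of two with $h^\gamma\ge\Lambda\delta$. If $h>1/L$ or $h^\gamma>1/2$, then $\Lambda\delta\ge c$, and the length is trivially at most $C\Lambda\delta$. Otherwise, the three terms of $\delta$ give, in order,
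\begin{equation}\label{eq_h}
\frac1{\sqrt n\,\kappa}\le\frac{h^\gamma}\Lambda,\qquad\frac{(R/\kappa)^{q/(2\gamma)-2}}{n\kappa^2}\le\frac{h^\gamma}\Lambda,\qquad\bar R(n\bar R^2)^{-2\gamma/q}\le\frac\kappa\Lambda.
\end{equation}

\subsubsection{The Tuned Choice}\label{app_Tuned}
Let $\gamma\ne q/4$, and let $\Lambda$ be a large constant. Take $H=\{h\}$, or $H=\emptyset$ in the trivial case above. Put $\eta=\min\{1,\gamma,|q/4-\gamma|\}/4$ and
$$J=\big\lceil\gamma^{-1}\log_2(R/\kappa)\big\rceil,\qquad J'=\big\lceil(2/q)\log_2(n\bar R^2)\big\rceil.$$
Let $d_j$ be the distance from $j$ to $\{0,J,J'\}$, and set
$$x_j=C2^{\eta d_j},\qquad\omega_j=2^{j\gamma-\eta d_j}.$$
Since $\sum_j2^{-\eta d_j}\le6/(1-2^{-\eta})$, this is a profile, and \eqref{eq_Crit} holds for large $C$. From $d_j\le j$ we get $x_j/\omega_j\le C$. Thus \eqref{eq_h} controls the first term of \eqref{eq_Cond1}. For the other terms, note that
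$$\frac{\tau_j^2}{\omega_j^2}=\frac Cn\,2^{2j(q/4-\gamma)+4\eta d_j},\qquad2^{-k\gamma}\tau_k=\frac C{\sqrt n}\,2^{k(q/4-\gamma)+\eta d_k}.$$

If $\gamma>q/4$, use $d_j\le j$. The first expression is at most $C/n$, and the second sums to at most $C/\sqrt n$.

If $\gamma<q/4$, then $\kappa\omega_j\le R$ forces $j\le J$, because $\omega_j>2^{J\gamma}$ for $j>J$. Using $d_j\le J-j$, the first expression is at most $C2^{2J(q/4-\gamma)}/n\le C(R/\kappa)^{q/(2\gamma)-2}/n$. Split the sum in \eqref{eq_Cond2} at $J'$. Use $d_k\le J'-k$ for $k\le J'$, and the bound $\bar R$ for $k>J'$. Both parts are geometric sums bounded by $C\bar R2^{-J'\gamma}\le C\bar R(n\bar R^2)^{-2\gamma/q}$.

In both cases, \eqref{eq_h} implies \eqref{eq_Cond1} and \eqref{eq_Cond2} for large $\Lambda$.

\subsubsection{The Universal Choice}
Take $\omega_j=\max\{1,2^{j\gamma}/(1+j)^2\}$. This is a profile with $C_\omega=2+1/(1-2^{-\gamma_{\min}})$. By \eqref{eq_h}, $n\ge1$, so $h\in H$. If $\kappa\omega_j\le R$, then $j\le C\log N$. Consequently $x_j\le C\log^2N$ and $2^{j\gamma}\le C\omega_j\log^2N$. Since $1\le\omega_j\le R/\kappa$,
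$$\frac{\tau_j^2}{\omega_j^2}\le\frac{C(\log N)^C}n\max\big\{1,(R/\kappa)^{q/(2\gamma)-2}\big\}.$$
In \eqref{eq_Cond2}, the levels $k>C\log N$ contribute at most $N^{-1/2}/2\le\kappa/2$. Each other level contributes at most $C\log^2N$ times
$$2^{-k\gamma}\min\{\bar R,2^{kq/4}/\sqrt n\}\le\max\big\{n^{-1/2},\,\bar R(n\bar R^2)^{-2\gamma/q}\big\}.$$
This inequality is immediate for $\gamma\ge q/4$. For $\gamma<q/4$ it follows from $\min\{a,b\}\le a^{1-4\gamma/q}b^{4\gamma/q}$. Thus \eqref{eq_h} implies \eqref{eq_Cond1} and \eqref{eq_Cond2} with $\Lambda=C(\log N)^C$. This completes the proof of Proposition \ref{pro_Main}. \qed

\section{Proofs of the Lower Bounds}
For functions with $|w|\le1/4$ and $|\beta|\le1$, define a law $P[w,\beta]$ as follows. Let $X=V$ be uniform on $[0,1]^q$, let $Z$ be an independent uniform sign, and set
$$P(D=d,Y=y|Z,V)=\tfrac14\big\{1+Zw(V)(d+y\beta(V))\big\},\qquad d,y\in\{-1,1\}.$$
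Model \eqref{eq_Model} holds with $g=0$. The fitted functions $\hat\mu=\hat\phi=\hat l=0$ are exact, so $e=0$. We have $A=DZ$ and $B=YZ$, and $w$ has its earlier meaning. The variable $Z$ is independent of $(V,A,B)$ and can be discarded, and
$$P(A=a,B=b|V)=\tfrac14\{1+aw(V)+b\beta(V)w(V)\}.$$
Put $P_0=P[\kappa,0]$. Fix a smooth $\psi:\mathbb R^q\to[0,1]$ supported in $[-1,1]^q$ with $\psi(0)=1$, and let $\psi_h=\psi((\cdot-v)/h)$. We use repeatedly that, for $\lambda\le1$, a smooth function whose derivatives of order $i\le\lceil\gamma\rceil$ are bounded by $C\lambda^{-i}$ has H\"older norm at most $C\lambda^{-\gamma}$.

Call two priors on laws \emph{close} if the resulting distributions of $N$ observations have total variation distance at most $0.1$. Suppose that $\beta(v)$ is constant under the first prior, and differs from that constant by at least $s$ under the second. Then:
\begin{itemize}
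\item[(E)] Every estimator has error at least $s/2$ with probability at least $0.45$ under some law in one of the two supports.
\item[(I)] Every interval with coverage $1-\alpha$ on both supports has length at least $s$ with probability at least $0.9-2\alpha\ge0.4$ under some law in the first support.
\end{itemize}
Statement (E) is the usual reduction to testing. For (I), under the first mixture the interval contains the constant with probability at least $1-\alpha$. It contains a point at distance at least $s$ from it with probability at least $0.9-\alpha$.

\subsection{Proof of Theorem \ref{thm_Rate}, Assertion 2}\label{app_Low}
For each term of \eqref{eq_Rate}, we construct two close priors on $\cP(\gamma,\kappa,R)$, the first of which has $\beta=0$. We then apply (E) to the largest term.

\paragraph{The first term.} Let $h=F^{-1/(2\gamma+q)}$. The Kullback--Leibler divergence between $N$ observations from $P[\kappa,ch^\gamma\psi_h]$ and from $P_0$ is at most $Cc^2N\kappa^2h^{2\gamma+q}=Cc^2$. By Pinsker's inequality, these laws are close for small $c$.

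\paragraph{The last term.} Put $\rho'=\min\{\rho,\kappa\}/16$. Let $\sigma(\cdot)$ take independent uniform signs on the cells of a fine grid. Given uniform $V$, let $(Z,D,Y)$ have probabilities
$$\tfrac18\big\{1+z\sqrt{\rho'}\sigma(V)\big\}\big\{1+\kappa zd-\rho'zy+\sqrt{\rho'}\sigma(V)y\big\}.$$
This law has $\beta=-\rho'/\kappa$, $g=\sqrt{\rho'}\sigma$, $w=\kappa$ and $e=\rho'$. Its average over $\sigma$ is $P_0$. Given that all $V_i$ lie in different cells, the mixture therefore agrees with $P_0^{\otimes N}$. For a fine enough grid, it is close to $P_0$.

\paragraph{The middle term.} Define $h$ by $h^\gamma=\min\{1,\Theta(R)^{q/(2\gamma+2q)}\}$. We may assume that $Fh^{2\gamma+q}\ge1$ and that $R/\kappa$ exceeds a large constant. Otherwise $h^\gamma$ is bounded by a multiple of the first term.

Let $\lambda$ be the largest dyadic length not exceeding $h(\kappa/R)^{1/\gamma}$. Then
\begin{equation}\label{eq_lambda}
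N^2R^4h^{2\gamma+q}\lambda^q\le\frac{h^{2\gamma+2q}}{\Theta(R)^{q/\gamma}}\le1,\qquad\text{and hence}\qquad NR^2\lambda^q\le1.
\end{equation}
Fix a smooth $\varphi$ supported in $(0,1)^q$ with $\int\varphi=0$ and $\int\varphi^2=1$. Call a dyadic cell of side $\lambda$ active if it meets the support of $\psi_h$. There are at most $C(h/\lambda)^q$ active cells. On an active cell $S$, let $\varphi_S$ be the translated and dilated copy of $\varphi$, and let $\sigma_S$ be an independent uniform sign. With $R'=R/(2\|\varphi\|_\infty)$ and $\theta=ch^\gamma$, set on $S$
$$w=\kappa\varphi_S^2+R'\sigma_S\varphi_S,\qquad\beta=\theta\psi_h\Big(1-\frac\kappa{R'}\sigma_S\varphi_S\Big).$$
Elsewhere set $w=\kappa$ and $\beta=0$. The two priors are $P[w,0]$ and $P[w,\beta]$.

We have $|w|\le R$, and $w$ has average $\kappa$ on each cell. Since $\lambda^q\le1/F$ by \eqref{eq_lambda}, Assumption \ref{ass_Rel} holds. For small $c$, we have $\|\beta\|_\gamma\le C\theta(h^{-\gamma}+\lambda^{-\gamma}\kappa/R)\le1$. Moreover, $\beta(v)\ge\theta/2$. The purpose of the construction is that the reduced form is odd in the sign:
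$$\beta w=\sigma_S\,y_S,\qquad y_S=\theta\psi_h\Big(R'\varphi_S-\frac{\kappa^2}{R'}\varphi_S^3\Big),\qquad|y_S|\le C\theta R.$$

Condition on $V_1,\ldots,V_N$. Under both mixtures, different cells are then independent. Consider an active cell with $n_S$ observations, and write $\sigma=\sigma_S$, $w_{(i)}=w(V_i)$ and $y_i=y_S(V_i)$. Let $\mathbf A$ collect the $A_i$ in this cell. The law of $(\sigma,\mathbf A)$ is the same under both mixtures. Under the first, the $B_i$ are uniform signs independent of everything else. The likelihood ratio is therefore
$$\E\Big[\prod_i\Big(1+\frac{B_i\sigma y_i}{1+A_iw_{(i)}}\Big)\Big|\,\mathbf A\Big],$$
where only $\sigma$ is integrated out. Expanding in the orthonormal products of the $B_i$ gives
$$\chi^2_S=\sum_{I\ne\emptyset}\E\Big(\E\Big[\prod_{i\in I}\frac{\sigma y_i}{1+A_iw_{(i)}}\Big|\,\mathbf A\Big]\Big)^2.$$
A term with $|I|=k\ge2$ is at most $(C\theta R)^{2k}$. For $I=\{i\}$, Bayes' rule gives
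$$\E\Big[\frac\sigma{1+A_iw_{(i)}}\Big|\,\mathbf A\Big]=\frac{\E[\sigma|\mathbf A_{-i}]}{1+A_i\E[w_{(i)}|\mathbf A_{-i}]},$$
and the denominator is at least $3/4$. Let $p_\pm$ be the probability functions of $\mathbf A_{-i}$ given $\sigma=\pm1$. The squared Hellinger distance is subadditive over products, so
$$\E\big(\E[\sigma|\mathbf A_{-i}]\big)^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le C(n_S-1)R^2.$$
Now average over the design. Using $\E\binom{n_S}k\le(N\lambda^q)^k/k!$ and \eqref{eq_lambda},
$$\E\chi_S^2\le C\theta^2(NR^2\lambda^q)^2+\sum_{k\ge2}\frac{(C\theta^2NR^2\lambda^q)^k}{k!}\le C\theta^2(NR^2\lambda^q)^2.$$
Given the design, the Kullback--Leibler divergence adds over cells, and each summand is at most $\chi^2_S$. The total is thus at most $C\theta^2N^2R^4h^q\lambda^q\le Cc^2$, by \eqref{eq_lambda}. The priors are close for small $c$. \qed

\subsection{Hiding or Imitating a Peak}
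The remaining lower bounds compare a mixture with a single law whose first stage is constant. Recall that $\Theta(1)=N^{-2\gamma/q}/\kappa$.
\begin{lemma}\label{lem_Mimic}
There is $c_0>0$ such that the following holds. Let $N^{-1/2}\le\kappa\le c_0$, $N^{-1/q}\le h\le1$ and $|\theta|\le1/4$. There is a random pair of functions $(w,s)$ such that $w$ satisfies Assumption \ref{ass_Rel} with $R=1/4$,
$$|s|\le|\theta|/2,\qquad\|s\|_\gamma\le C|\theta|h^\gamma/\Theta(1),$$
and the prior $P[w,\beta_0-\theta\psi_h+s]$ is close to $P[\kappa,\beta_0]$ for every fixed function $\beta_0$ with $|\beta_0|\le1/4$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the largest dyadic length with $\lambda^q\le1/(N^2h^q)$. Then $\lambda^q\le1/N$, so $\lambda\le h$ and $\lambda^q\le1/F$. Define active cells of side $\lambda$ as before. Take a smooth $\chi$ supported in $(-1,1)^q$ with $\sum_{k\in\mathbb Z^q}\chi(\cdot-k)^2=1$. With independent uniform signs $\sigma_k$, put
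$$\Phi(u)=\sum_k\sigma_k\,\chi(8u/\lambda-k).$$
Then $|\Phi|\le C$, $\E\Phi(u)=0$ and $\E\Phi(u)^2=1$.

Let $u\mapsto u^*$ exchange the two halves of each cell by moving the first coordinate by $\pm\lambda/2$. Each summand of $\Phi$ is supported in a cube of side $\lambda/4$, so $\Phi(u)$ and $\Phi(u^*)$ are independent. For a small constant $c_1$, define
$$w(u)=\kappa+c_1\{\Phi(u)-\Phi(u^*)\}\ \text{ on active cells},\qquad s=\frac{\kappa\theta}{c_1}\psi_h\Phi,$$
and put $w=\kappa$ elsewhere. The average of $w$ on every cell is $\kappa$. If $c_0$ is small relative to $c_1$, then $|w|\le1/4$ and $|s|\le|\theta|/2$. Also $\|s\|_\gamma\le C\kappa|\theta|\lambda^{-\gamma}\le C|\theta|h^\gamma/\Theta(1)$.

Let $\beta=\beta_0-\theta\psi_h+s$. At every $u$, we have $\E w=\kappa$ and $\E[sw]=\kappa\theta\psi_h$. Hence $\E[\beta w]=\kappa\beta_0$. The perturbation of the density,
$$\Delta(u,a,b)=a(w(u)-\kappa)+b(\beta(u)w(u)-\kappa\beta_0(u)),$$
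therefore has mean zero. It is bounded by $Cc_1$ and vanishes outside the active cells. With an independent copy $\Delta'$, the chi-square divergence of the mixture from $P[\kappa,\beta_0]^{\otimes N}$ satisfies
$$1+\chi^2=\E\Big(1+\sum_S\Xi_S\Big)^N\le\E\exp\Big(N\sum_S\Xi_S\Big),\qquad\Xi_S=\int_S\frac14\sum_{a,b}\frac{\Delta\Delta'}{1+a\kappa+b\kappa\beta_0}\,du.$$
Each $\Xi_S$ has mean zero and is bounded by $Cc_1^2\lambda^q$. Divide the cells into $2^q$ classes by the parities of their coordinates. Within a class, the $\Xi_S$ depend on disjoint sets of signs and are independent. H\"older's inequality across classes and Hoeffding's lemma within classes give
$$1+\chi^2\le\exp\big(Cc_1^4N^2\lambda^{2q}(h/\lambda)^q\big)\le\exp(Cc_1^4),$$
with $C$ independent of $c_1$. Choosing $c_1$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm_CI}, Assertions 2 and 3}
We prove assertion 3 at $P_0$. Define $h$ by $h^{2\gamma}=\min\{1,\Theta(1)\}$. If $\kappa>c_0$ or $h<N^{-1/q}$, then $h^\gamma\lesssim N^{-\gamma/q}\le F^{-\gamma/(2\gamma+q)}$. In that case, apply (I) to the first construction of Appendix \ref{app_Low}.

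Otherwise, apply Lemma \ref{lem_Mimic} with $\beta_0=0$ and $\theta=ch^\gamma$. The effects $\beta=-\theta\psi_h+s$ satisfy $|\beta(v)|\ge\theta/2$ and, for small $c$,
$$\|\beta\|_\gamma\le Cc\big(1+h^{2\gamma}/\Theta(1)\big)\le1.$$
The prior is thus supported on $\cP(\gamma)$ and is close to $P_0$. Assertion 3 follows from (I).

Since $P_0\in\cP(\gamma,\kappa,R)$, assertion 2 follows from assertion 3 together with (I) applied to the three constructions of Appendix \ref{app_Low}. \qed

\subsection{Proof of Theorem \ref{thm_NoAdapt}}
For $\gamma=\gamma_2$ we have $\Theta(1)=N^{-\varepsilon}$. Put $h=N^{-\varepsilon/(\gamma_1+\gamma_2)}$, $\theta=ch^{\gamma_1}$ and $\beta_0=\theta\psi_h$. For small $c$, $P[\kappa,\beta_0]\in\cP(\gamma_1,\kappa,\kappa)$.

For small $\varepsilon$ and large $N$, Lemma \ref{lem_Mimic} applies with $\gamma=\gamma_2$. It gives a close prior $P[w,s]$ with $\|s\|_{\gamma_2}\le Cch^{\gamma_1+\gamma_2}N^\varepsilon\le1$. This prior is supported on $\cP(\gamma_2,\kappa,1/4)$. Since $\beta_0(v)=\theta$ and $|s(v)|\le\theta/2$, statement (E) gives an error of at least
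$$\theta/4\asymp N^{-\varepsilon\gamma_1/(\gamma_1+\gamma_2)}.$$

On the other hand, $F\ge N^{1-4\gamma_2/q}$. Hence there is $c'>0$, independent of $\varepsilon$, with
$$r(\gamma_1,\kappa,\kappa)\lesssim N^{-c'},\qquad r(\gamma_2,\kappa,1/4)\lesssim N^{-c'}+N^{-\varepsilon q/(2\gamma_2+2q)}.$$
For $\varepsilon<c'$, the last term dominates. The condition $1/\gamma_1>1/\gamma_2+2/q$ is equivalent to $\gamma_1/(\gamma_1+\gamma_2)<q/(2\gamma_2+2q)$. So $\theta/4$ exceeds both rates by a positive power of $N$. \qed

\section{Some Lemmas}
Both lemmas concern a fixed dyadic cube $Q$ of side $h$. Their constants depend only on $q$, $m$ and the moment bounds.
\begin{lemma}\label{lem_Bias}
Suppose that $b$, after rescaling $Q$ to the unit cube, has H\"older norm at most $a$. Then $\|\Pi_j(bw)\|_Q\le CaM_j$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Take $Q=[0,1]^q$, and let $t$ be in the range of $\Pi_j$ with $\|t\|_Q=1$. The projections $\Pi_k$ increase to the identity. Hence
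$$\langle t,bw\rangle_Q=\langle\Pi_j(bt),\Pi_jw\rangle_Q+\sum_{k\ge j}\langle(\Pi_{k+1}-\Pi_k)(bt),\Pi_{k+1}w\rangle_Q,$$
and so
\begin{equation}\label{eq_Tele}
|\langle t,bw\rangle_Q|\le aw_j+\sum_{k\ge j}\|bt-\Pi_k(bt)\|_Q\,w_{k+1}.
\end{equation}
Let $S$ be a cube of level $k\ge j$, contained in the cube $S'$ of level $j$, and put $t_{S'}=\sup_{S'}|t|$. On $S$, the function $b$ is within $Ca2^{-k\gamma}$ of a Taylor polynomial $T_S$ whose derivatives are all bounded by $Ca$. The derivatives of $t$ of order $i$ are bounded by $C2^{ji}t_{S'}$ on $S'$. Thus the derivatives of $T_St$ of order $m$ are bounded by $Ca2^{jm}t_{S'}$. By Taylor's theorem, $bt$ is within
$$Ca\big(2^{-k\gamma}+2^{-(k-j)m}\big)t_{S'}$$
of a polynomial of degree less than $m$ on $S$. By equivalence of norms, $t_{S'}^2$ is at most $C$ times the average of $t^2$ on $S'$. Squaring and integrating gives $\|bt-\Pi_k(bt)\|_Q\le Ca(2^{-k\gamma}+2^{-(k-j)m})$. Insert this into \eqref{eq_Tele} and take the supremum over $t$.
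\end{proof}

\begin{lemma}\label{lem_Var}
Suppose that Assumption \ref{ass_Model} holds and that $\E[G_i^2|V_i]\le C$. Put $w_G=p_V\E[G_i|V_i=\cdot]$. Then $\E U_j(G)=\langle\Pi_jw,\Pi_jw_G\rangle_Q$ and
$$\operatorname{Var}U_j(G)\le C\Big(\frac{w_j^2+\|\Pi_jw_G\|_Q^2}n+\frac{2^{jq}}{n^2}\Big).$$
\end{lemma}
\begin{proof}
We have $U_j(G)=\langle X_1,X_2\rangle_Q$ for the independent random functions
$$X_1=\frac2n\sum_{i\in I_1}A_iK_j(V_i,\cdot),\qquad X_2=\frac2n\sum_{i\in I_2}G_iK_j(V_i,\cdot).$$
They lie in the range of $\Pi_j$, which has dimension $\nu2^{jq}$. Their means are $\mu_1=\Pi_jw$ and $\mu_2=\Pi_jw_G$. For $t$ in this range, extended by zero outside $Q$,
$$\operatorname{Var}\langle X_2,t\rangle_Q\le\frac{2N}{n^2}\E[G_i^2t(V_i)^2]\le\frac Cn\|t\|_Q^2,$$
and likewise for $X_1$. The covariance operators $\Sigma_1,\Sigma_2$ therefore have norm at most $C/n$. By independence,
$$\operatorname{Var}\langle X_1,X_2\rangle_Q=\langle\mu_1,\Sigma_2\mu_1\rangle_Q+\langle\mu_2,\Sigma_1\mu_2\rangle_Q+\operatorname{tr}(\Sigma_1\Sigma_2),$$
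which gives the claim.
\end{proof}

\end{document}
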